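# Theory Revision against the Background of Arithmetic

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

A scientist holds a hypothesis, makes an observation, and finds by a long calculation that the two cannot both be right. She has two ways out.

(a) So much for the hypothesis.

(b) So much for arithmetic.

Nobody recommends (b). Yet the general notion of theory revision does not forbid it, since the axioms used in the calculation are formulas like any others. One might hope to exclude (b) by careful drafting, that is, by writing the starting theory so that every method of revision treats it well.

Martin and Osherson have shown how much careful drafting can achieve [11, 12, 13]. Suppose that the observable formulas are closed under negation, and that the background theory $T$ is consistent and finitely axiomatizable. Then one starting theory lets *every* revision function solve *every* solvable problem of the form $(T,\{\theta_0,\dots,\theta_r\})$ [13, Proposition (23)]. Also, each such problem has a starting theory from which every revision function solves it *efficiently* [13, Corollary (29)]. They show that the hypothesis on $T$ cannot simply be deleted [13, Proposition (24) and Theorem (30)]. But their first counterexample is a nonrecursive theory, and their second is a particular problem in a vocabulary with infinitely many constants. This leaves open what happens when the background is ordinary mathematics.

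We consider Peano arithmetic with a symbol $F$ for a sequence of measurements, induction being allowed for all formulas. The data are either basic formulas or bounded formulas. The lower bounds apply to every starting theory, and to every revision function that settles conflicts by a fixed list $\varphi_0,\varphi_1,\dots$ of the formulas (shorter ones first, for example). Here is what we prove.

- Such a scientist can discover every true universal law throughout a class of standard models, while eventually holding on to arithmetic, just in case the class is covered by countably many *final theories*. A final theory is a set of laws from which the remaining true laws follow by deduction from the measurements. In particular, a scientist who succeeds on all eventually zero sequences fails on a comeagre set of sequences.
- When the data are bounded formulas, some recursive starting theory makes every revision function succeed on a given sequence $f$ just in case $f$ is *generalized low*, that is, $f'\le_T f\oplus\emptyset'$.
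- Such a scientist is efficient on *no* problem with at least two possible answers whose structures are models of Peano arithmetic.
- In contrast, both results of Martin and Osherson extend, with a common starting theory, to every consistent, recursively enumerable theory of bounded quantifier complexity that includes $\Sigma_1$ induction. Neither enumerability nor the bound on complexity can be dropped.

The lower bounds all come from Gödel's second incompleteness theorem. It allows Nature to rephrase any refutation of the scientist's theory as a true datum to which she gives response (b).

The closest earlier arguments are the two counterexamples in [13]. They already exploit a datum that is consistent with a finite part of a conjecture but not with the whole. The universality theorems in [13, Theorem (21)] and [1] are not affected by our results, since they are free to choose the method of revision.

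Section 2 sets out the paradigm and the arithmetic that we need. Section 3 describes Nature's datum. General purpose inquiry is the topic of Section 4, and efficiency that of Section 5. The positive result appears in Section 6. Proofs are collected in Section 7.

## 2. Revision and arithmetic

### 2.1. The paradigm

We follow [13]. The vocabulary is $\{0,1,+,\times,<,F\}$, with $F$ a unary function symbol. A formula is *pure* if $F$ does not occur in it. It is *basic* if it is atomic or negated atomic, and *bounded* if all its quantifiers are bounded by terms. The set **Obs** of *observables* is either the set of basic formulas or the set of bounded formulas. Our results hold for both choices unless one is specified.

Structures are countable. Consistency and entailment treat free variables like constants, and $MOD(X)$ is the class of structures that satisfy $X$ under some assignment. An assignment $h$ to a structure $\mathcal S$ is *full* if it is onto the domain. An *environment* for $\mathcal S$ and a full $h$ is an infinite sequence $e$ that lists exactly the observables true in $\mathcal S$ under $h$. Its initial segment of length $k$ is $e[k]$. The set of consistent finite sequences of observables is $SEQ$. We write $\sigma\subseteq\tau$ when $\sigma$ is an initial segment of $\tau$, $\sigma*\tau$ for concatenation, and $|\sigma|$ for length. In matters of satisfaction and consistency, $\sigma$ stands for the set $content(\sigma)$ of its members. Note that any $\sigma$ satisfiable in $\mathcal S$ begins an environment for $\mathcal S$.

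A *problem* is a collection of disjoint, nonempty classes of structures, called its *cells*. When $T$ is a set of sentences and the classes $MOD(T\cup\{\theta_j\})$ partition $MOD(T)$, they form the problem $(T,\{\theta_0,\dots,\theta_r\})$. A *scientist* $\Psi$ maps members of $SEQ$ to classes of structures. It *solves* a problem if, for every cell $P$ and every environment $e$ for a member of $P$, we have $\emptyset\ne\Psi(e[k])\subseteq P$ for all $k$ from some point on. The least such point is $SP(\Psi,e)$. A solver is *dominated* if another solver has a success point that is no later on any environment for the problem, and earlier on some. Otherwise it is *efficient*. A scientist who announces a set $X$ of formulas is understood to conjecture $MOD(X)$.

A *universal* formula has the form $\forall\bar y\,\beta$, where $\beta$ is a Boolean combination of observables and $\bar y$ may be empty. A *law* is a universal sentence. Up to equivalence, universal formulas are closed under conjunction, disjunction, and substitution of variables. They are also *refutable*: if one is false in $\mathcal S$ under a full $h$, then it is inconsistent with an initial segment of every environment for $\mathcal S$ and $h$.

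### 2.2. Ranked revision

**(1) Definition** [13]: Let $B$ be a set of formulas and $\sigma\in SEQ$. A member $\varphi$ of $B$ is *innocent* if every subset of $B$ that is consistent with $\sigma$ remains so when $\varphi$ is added. A *revision function* assigns to $B$ and $\sigma$ a consistent subset $B\dotplus\sigma$ of $B\cup content(\sigma)$ that includes $content(\sigma)$ and the innocent formulas.

The scientist with *starting theory* $B$ is $\lambda\sigma\,.\,B\dotplus\sigma$. The following revision functions are among the most familiar (compare linear base revision in [16]).

**(2) Definition:** Let $\varphi_0,\varphi_1,\dots$ list all formulas. The revision function *ranked* by this list forms $B\dotplus\sigma$ by starting from $content(\sigma)$ and, for $i=0,1,\dots$ in turn, adding $\varphi_i$ if it belongs to $B$ and consistency is preserved.

Ranked functions are definite and maxichoice [13, Proposition (43)], so they meet the standards of rationality proposed in that essay. We use just one feature of their behavior: each accepted formula is supported by finitely many others, and is kept until the data contradict this support.

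**(3) Definition:** A scientist $\Psi$ who announces sets of formulas is *tenacious* just in case for every $\sigma\in SEQ$:

(a) $\Psi(\sigma)$ is consistent and includes $content(\sigma)$;

(b) every finite subset of $\Psi(\sigma)$ is contained in a finite $D\subseteq\Psi(\sigma)$ such that $D\subseteq\Psi(\tau)$ for all $\tau\supseteq\sigma$ consistent with $D$.

**(4) Lemma:** If $\dotplus$ is ranked, then $\lambda\sigma\,.\,B\dotplus\sigma$ is tenacious for every $B$.

A limit on tenacious scientists is therefore a limit on what a starting theory can guarantee for all revision functions.

### 2.3. Background theories

Let $PA(F)$ be Peano arithmetic with induction for all formulas of our vocabulary. The classes $\Sigma_n$ and $\Pi_n$ are defined as usual from the bounded formulas, with $F$ allowed. Fix a sentence $E$ that axiomatizes the fragment of $PA(F)$ in which induction is limited to $\Sigma_1$ formulas. It represents the recursive relations, proves the true pure $\Sigma_1$ sentences, and supports the diagonal lemma. The numeral for $n$ is $\bar n$. For a sentence $\delta$, $Con(\delta)$ is the usual pure $\Pi_1$ sentence asserting that $\delta$ is consistent. We rely on four classical facts.

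**(5) Facts:**

(a) Every pure $\Sigma_1$ formula is equivalent in $E$ to a formula $\exists\bar y\,(p=q)$, where $p,q$ are pure terms [5].

(b) If the sentence $\delta$ is consistent and entails $E$, then $\delta\wedge\neg Con(\delta)$ is consistent (Gödel's second theorem; see [6]).

(c) For every $n$ there is a formula $Tr_n$ such that $E\models Tr_n(\ulcorner\gamma\urcorner)\leftrightarrow\gamma$ for all $\Pi_n$ sentences $\gamma$ (the partial truth definitions of [6], relativized to $F$).

(d) $PA(F)\models\delta\to Con(\delta)$ for every sentence $\delta$ [14, 15].

**(6) Definition:** A set $T$ of sentences is *reflective* just in case it is consistent, entails $E$, and entails $\delta\to Con(\delta)$ for every sentence $\delta$.

Every consistent extension of $PA(F)$ is reflective. So is the theory $E^*$ consisting of $E$ and all true pure $\Pi_1$ sentences. For if $\delta$ is consistent then $Con(\delta)\in E^*$, and otherwise $\neg\delta$ is valid. Observe that Definition (6) ranges over the whole vocabulary available to the scientist.

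By a *world* we mean a function $f:N\to N$. The structure $\mathcal N_f$ is the standard model of arithmetic with $F$ interpreted by $f$, and truth in $f$ means truth in $\mathcal N_f$. Both $PA(F)$ and $E^*$ are true in every world. We write $Laws(f)$ for the set of laws true in $f$, and $graph(f)$ for $\{F(\bar n)=\overline{f(n)}\mid n\in N\}$.

## 3. Refutation by way of arithmetic

Suppose that the scientist is committed to a sentence $\delta$ that entails $E$, and that Nature holds data $\tau$ that refute $\delta$. Instead of presenting $\tau$, she can announce:

> Either $\tau$ holds, or $\delta$ is inconsistent.

This is true, by its first disjunct. By Gödel's theorem it does not contradict $\delta$, so the scientist keeps $\delta$. But a reflective theory together with $\delta$ excludes both disjuncts. So the scientist's new theory contradicts her background theory. The next lemma makes this precise.

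**(7) Lemma:** Let $T$ be reflective, $\Psi$ tenacious, and $\mathcal S$ a model of $E$. Suppose that $\Psi(\sigma)\models E$, and that some $\tau\supseteq\sigma$ is satisfiable in $\mathcal S$ and inconsistent with $\Psi(\sigma)$. Then there is $\sigma'\supseteq\sigma$, satisfiable in $\mathcal S$, such that $\Psi(\sigma')$ is inconsistent with $T$.

Facts (5)b and (5)d are the ingredients of the classical proof that Peano arithmetic has no consistent, finitely axiomatizable extension [14, 15]. The role of the disjunction is to make that argument available inside any structure. In particular, Nature has no need of nonstandard numbers.

## 4. General purpose inquiry

### 4.1. Final theories

A general purpose scientist should at least discover the true laws.

**(8) Definition:** A scientist $\Psi$ *masters* the world $f$ *over* $T$ just in case for every environment $e$ for $\mathcal N_f$ and every $\ell\in Laws(f)$, $\Psi(e[k])$ is consistent and entails $T\cup\{\ell\}$ for cofinitely many $k$. It masters a set of worlds if it masters each member.

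The time of discovery may depend on the law, as in the gradual convergence studied in [9]. The scientist of [13, Theorem (21)] masters every world over $PA(F)$. Its revision function gives all sentences priority over all open formulas. Our main theorem says exactly how much can be mastered when the choice of revision function is not ours to make.

We give the set of worlds its product topology. Sets of laws are likewise topologized through their characteristic functions.

**(9) Theorem:** Let $T$ be reflective and true in every world, and let $W$ be a nonempty set of worlds. The following are equivalent.

(a) There is a consistent $B\supseteq T$ such that for every revision function $\dotplus$, $\lambda\sigma\,.\,B\dotplus\sigma$ masters $W$ over $T$.

(b) Some tenacious scientist masters $W$ over $T$.

(c) $W$ is a countable union of relatively closed subsets, on each of which the map $f\mapsto Laws(f)$ is continuous.

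(d) There are sets of laws $\Lambda_0,\Lambda_1,\dots$ such that every $f\in W$ satisfies one of them, and whenever $f\in W$ satisfies $\Lambda_i$, we have $\Lambda_i\cup graph(f)\models Laws(f)$.

The sets $\Lambda_i$ are the final theories mentioned in Section 1. Definition (8) allows the scientist to go on correcting herself forever, provided that each law is eventually settled. By the theorem, a tenacious scientist gains nothing from this freedom. She can master only those classes in which it would suffice to identify one final theory and then draw consequences.

Condition (c) is the piecewise continuity of Jayne and Rogers [8], whose connection with finitely many mind changes is well known [4, 7]. The implication from (d) to (a) uses a construction from [13, Section 8.9]. The main point is that (b) implies (c).

### 4.2. How many worlds can be mastered?

**(10) Corollary:** Let $T$ be reflective and true in every world.

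(a) If a tenacious scientist masters every eventually zero world over $T$, then the set of worlds that it masters over $T$ is meagre.

(b) For every Borel probability measure on the worlds, some set of measure one contains the eventually zero worlds and satisfies the conditions of Theorem (9).

So the scientist may be sure of success with probability one, and yet fail in the topologically typical world. Belot [2] has drawn attention to a similar contrast for Bayesian agents.

**(11) Corollary:** Let $T$ be reflective and true in every world, and let $\Psi$ be tenacious.

(a) There is a law $\ell$ such that $(T,\{\ell,\neg\ell\})$ is solvable, but $\Psi$ fails to solve it on an environment for some $\mathcal N_f$.

(b) If $\Psi$ masters every world over $\{E\}$, then on some environment for some $\mathcal N_f$, infinitely many of its conjectures are inconsistent with $T$.

Part (a) shows that the conclusion of [13, Proposition (23)] fails for $PA(F)$, a recursive theory in a finite vocabulary. Part (b) shows that retreating to a finite background does not remove the difficulty. With a ranked revision function, the general purpose scientist for $E$ can be led to deny Peano arithmetic infinitely often.

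### 4.3. Which worlds can be mastered?

Any single world can be mastered by putting its laws into the starting theory. The question becomes interesting when the starting theory must be recursive. We write $\le_T$ for Turing reducibility and $\emptyset'$ for the halting set.

**(12) Theorem:** For every world $f$, the following are equivalent.

(a) $Laws(f)\le_T f\oplus\emptyset'$.

(b) There is a recursive, consistent $B\supseteq PA(F)$ such that for every revision function $\dotplus$, $\lambda\sigma\,.\,B\dotplus\sigma$ masters $f$ over $PA(F)$.

(c) For some $B\le_T\emptyset'$ and some $\dotplus$ ranked by a recursive list, $\lambda\sigma\,.\,B\dotplus\sigma$ masters $f$ over $PA(F)$.

When the observables are the bounded formulas, the laws are the $\Pi_1$ sentences, so $Laws(f)$ has the degree of the jump $f'$. Condition (a) then says that $f$ is generalized low.

For either choice of observables, (a) fails when $f(n)$ codes the first $n$ bits of $\emptyset'$. Indeed, $i\in\emptyset''$ just in case $R(i,f(n))$ for some $n$, where $R$ is recursively enumerable. By (5)a, the statement $i\notin\emptyset''$ is expressed in $\mathcal N_f$ by a law computable from $i$. Thus $\emptyset''\le_T Laws(f)$, whereas $f\le_T\emptyset'$. This one world defeats every recursive starting theory under every recursive ranking.

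## 5. Efficient revision

Theorem (30) of [13] exhibits a problem on which a ranked revision function cannot be made efficient. Over a reflective theory, every problem that offers a choice is of this kind.

**(13) Theorem:** Let $T$ be reflective. Let $\mathbf P$ be a problem with at least two cells, each included in $MOD(T)$. Then every tenacious scientist that solves $\mathbf P$ is dominated on $\mathbf P$.

The theory $T$ need not be recursive, or true in any world. The theorem applies even to the question whether $F(0)=0$, with $PA(F)$ as background. Martin and Osherson ask for conditions on revision functions that would guarantee efficiency [13, Section 5.2]. We see that such conditions must exclude every ranked function, even if the guarantee is wanted for only one nontrivial problem over $PA(F)$.

## 6. Relaxing finite axiomatizability

The trouble with $PA(F)$ is not merely that it has infinitely many axioms.

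**(14) Theorem:** Let $T$ be a consistent, recursively enumerable set of $\Pi_n$ sentences, for some fixed $n$, and suppose that $T\models E$. Then there is a consistent $B\supseteq T$ such that for every revision function $\dotplus$, $\lambda\sigma\,.\,B\dotplus\sigma$ efficiently solves every solvable problem of the form $(T,\{\theta_0,\dots,\theta_r\})$.

For these theories, a single $B$ thus delivers the conclusions of both Proposition (23) and Corollary (29) of [13]. For example, $T$ may be the set of $\Pi_n$ theorems of $PA(F)$, for any $n$ large enough that they entail $E$. By (5)b and (5)d, none of these theories is finitely axiomatizable.

Both restrictions on the axioms are needed. The theory $PA(F)$ is recursive but has unbounded complexity. The theory $E^*$ has bounded complexity, and its set of axioms is co-enumerable. For each of them, general purpose inquiry in the sense of Theorem (14) fails by Corollary (11), and efficiency fails by Theorem (13).

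## 7. Proofs

### 7.1. Three preliminary lemmas

These are known. The first is a form of [13, Lemma (57)].

**(15) Lemma:** Suppose that $\mathcal S$ satisfies $\sigma$ under $h$, and that every member of $B$ is either true in $\mathcal S$ under $h$ or inconsistent with $\sigma$. Then for every revision function, $B\dotplus\sigma$ consists of $content(\sigma)$ and the true members of $B$.

*Proof:* A subset of $B$ consistent with $\sigma$ contains only true formulas. So the true members are innocent, and the others cannot be kept. ∎

The second is the locking lemma [3, 12].

**(16) Lemma:** Let $G\subseteq SEQ$ contain cofinitely many initial segments of each environment for $\mathcal S$. Then there are $\sigma\in SEQ$ and an assignment $a$ to the free variables of $\sigma$ such that $\mathcal S$ satisfies $\sigma$ under $a$, and $G$ contains every $\tau\supseteq\sigma$ that $\mathcal S$ satisfies under some extension of $a$.

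*Proof:* Suppose not. Enumerate the observables and the elements of $\mathcal S$. Starting from the empty sequence and assignment, do the following at stage $n$. Extend the sequence to one outside $G$, and extend the assignment finitely so as to satisfy it. Extend the assignment further, so that $v_n$ is in its domain and the $n$th element is in its range. Append $v=v$ for each $v$ in the domain. Finally, append those of the first $n$ observables whose free variables are in the domain and which are true. The limit is an environment for $\mathcal S$ with infinitely many initial segments outside $G$. ∎

The third is the usual test for efficiency (compare [12, 19]).

**(17) Lemma:** A scientist $\Psi$ that solves $\mathbf P$ is efficient just in case every $\sigma$ that begins an environment for $\mathbf P$ begins one, $e$, with $SP(\Psi,e)\le|\sigma|$.

*Proof:* Suppose that the least success point among environments for $\mathbf P$ extending $\sigma$ is $m>|\sigma|$. Let it be attained on an environment $e$ for the cell $P$. Change $\Psi$ only at $e[m-1]$, giving it the value $P$ there. Success on $e$ now comes earlier. It comes no later elsewhere, because every environment for $\mathbf P$ through $e[m-1]$ had success point at least $m$. So $\Psi$ is dominated.

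Conversely, assume the condition, and let a solver $\Theta$ satisfy $SP(\Theta,e)<SP(\Psi,e)=m$, with $e$ for the cell $P$. At $\tau=e[m-1]$, $\Theta$ conjectures a nonempty subclass of $P$, and $\Psi$ does not. Choose an environment $e'$ for $\mathbf P$ that extends $\tau$ and has $SP(\Psi,e')\le m-1$. Its cell differs from $P$, so $SP(\Theta,e')\ge m$. Hence $\Theta$ does not dominate $\Psi$. ∎

### 7.2. Proof of Lemma (4)

Clause (3)a is immediate. For (3)b, let
$$D=content(\sigma)\cup\big((B\dotplus\sigma)\cap\{\varphi_0,\dots,\varphi_n\}\big),$$
with $n$ so large that $D$ includes the given finite set. Let $\tau\supseteq\sigma$ be consistent with $D$. By induction on $i\le n$, a formula $\varphi_i\in B$ is added for $\tau$ just in case it is added for $\sigma$. Indeed, if it is added for $\sigma$, then it and the earlier additions lie in $D$, so they are jointly consistent with $\tau$. If it is not, then it contradicts $\sigma$ and the earlier additions, hence also $\tau$ and the earlier additions. So $D\subseteq B\dotplus\tau$. ∎

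### 7.3. Proof of Lemma (7)

We first check that Nature's disjunction can be presented as data.

**(18) Lemma:** Let $\tau\in SEQ$, let $\xi$ be a pure $\Sigma_1$ sentence, and let $V$ be a finite set of variables including those free in $\tau$. There is a finite sequence $\rho$ of observables such that
$$E\models\Big(\bigwedge\tau\vee\xi\Big)\leftrightarrow\exists\bar w\bigwedge\rho,$$
where $\bar w$ lists the free variables of $\rho$ outside $V$.

*Proof:* For bounded observables, write $\xi$ as $\exists\bar w\,\xi_0$, with $\xi_0$ bounded and $\bar w$ outside $V$. Let $\rho$ consist of the formula $\bigwedge\tau\vee\xi_0$.

For basic observables, replace the terms of the form $F(t)$ in $\tau$ by new variables, working from the inside out. This yields equations $u_i=F(t_i)$ and a pure quantifier-free formula $\beta$ such that $\bigwedge\tau\vee\xi$ is equivalent to
$$\exists\bar u\,\Big(\bigwedge_i u_i=F(t_i)\ \wedge\ (\beta\vee\xi)\Big).$$
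By (5)a, $\beta\vee\xi$ is equivalent in $E$ to some $\exists\bar y\,(p=q)$, with $\bar y$ new. Let $\rho$ list the equations $u_i=F(t_i)$ and $p=q$. ∎

Now assume the hypotheses of Lemma (7). By compactness and tenacity there is a finite $D\subseteq\Psi(\sigma)$ such that:

**(19)** (a) $D$ includes $content(\sigma)$, entails $E$, and is inconsistent with $\tau$;

(b) $D\subseteq\Psi(\sigma')$ for every $\sigma'\supseteq\sigma$ consistent with $D$.

Let $\delta$ be the existential closure of $\bigwedge D$. It is consistent and entails $E$. Apply Lemma (18) with $\xi$ the $\Sigma_1$ form of $\neg Con(\delta)$, and with $V$ the set of variables free in $D$ or $\tau$. Put $\sigma'=\sigma*\rho$.

Since $\mathcal S\models E$, an assignment that satisfies $\tau$ in $\mathcal S$ can be changed outside $V$ so as to satisfy $\rho$ as well. Hence $\sigma'$ is satisfiable in $\mathcal S$.

By (5)b, some structure and assignment satisfy $D$ and $\neg Con(\delta)$. This structure is also a model of $E$, so a change outside $V$ makes $\rho$ true while preserving $D$. Thus $\sigma'$ is consistent with $D$, and $D\subseteq\Psi(\sigma')$ by (19)b.

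Suppose that some structure and assignment satisfied $T\cup\Psi(\sigma')$. They would satisfy $D$, hence $\delta$, hence $Con(\delta)$, since $T$ is reflective. They would also satisfy $E$ and $\rho$, hence $\bigwedge\tau\vee\neg Con(\delta)$. So they would satisfy both $D$ and $\tau$, contrary to (19)a. ∎

### 7.4. Proof of Theorem (9)

The central step is stated separately, since it will be used again.

**(20) Lemma:** Let $T$ be reflective, $\Psi$ tenacious, and $W$ a set of worlds. Call $\tau$ *sober* if $\Psi(\tau)$ entails $E$ and is consistent with $T$. Suppose that for every $f\in W$ and every environment $e$ for $\mathcal N_f$, cofinitely many $e[k]$ are sober, and each member of $Laws(f)$ is entailed by some $\Psi(e[k])$.

Then $W$ is a union of relatively closed sets $W_\sigma$, indexed by members of $SEQ$, such that for all $f\in W_\sigma$ and all laws $\ell$:

**(21)** $\ell\in Laws(f)$ if and only if $\Psi(\tau)\models\ell$ for some $\tau\supseteq\sigma$ satisfiable in $\mathcal N_f$.

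Moreover, $f\mapsto Laws(f)$ is continuous on each $W_\sigma$.

*Proof:* The truth value of an observable in $\mathcal N_f$, under a given assignment, is fixed by finitely many values of $f$. So for each $\tau$, the set $O_\tau$ of worlds $f$ such that $\tau$ is satisfiable in $\mathcal N_f$ is open. For the same reason, the set of worlds satisfying a given law is closed.

Call $\sigma$ *grounded* if it contains an equation $v=\bar m$ for each of its free variables $v$. In this case there is at most one assignment to consider, so $O_\sigma$ is also closed. For grounded $\sigma$, put
$$W_\sigma=(W\cap O_\sigma)\setminus\bigcup\{O_\tau\mid\tau\supseteq\sigma\text{ and }\tau\text{ is not sober}\}.$$
This set is closed in $W$. Given $f\in W$, apply Lemma (16) to $\mathcal N_f$ and the sober sequences, and append the equations $v=\overline{a(v)}$ to the sequence it provides. The result is a grounded $\sigma$ with $f\in W_\sigma$. So these sets cover $W$.

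Fix $f\in W_\sigma$. Since $\sigma$ begins an environment for $\mathcal N_f$, the hypothesis gives the left to right direction of (21). For the converse, let $\tau\supseteq\sigma$ be satisfiable in $\mathcal N_f$, and suppose that $\Psi(\tau)$ entails a law $\ell$ that is false in $f$. As $\tau$ is sober, $\Psi(\tau)\models E$. By refutability, $\tau$ has an extension that is satisfiable in $\mathcal N_f$ and inconsistent with $\ell$, hence with $\Psi(\tau)$. By Lemma (7), $\tau$ has an extension that is satisfiable in $\mathcal N_f$ and not sober. This contradicts $f\in W_\sigma$.

By (21), the set $\{f\in W_\sigma\mid\ell\in Laws(f)\}$ is open in $W_\sigma$. We saw that it is also closed. Continuity follows. ∎

*(a) implies (b).* Take a ranked revision function and use Lemma (4).

*(b) implies (c).* A tenacious scientist that masters $W$ over $T$ meets the hypothesis of Lemma (20), and $SEQ$ is countable.

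*(c) implies (d).* Let $W_0,W_1,\dots$ be the nonempty pieces, repeated if necessary. Let $\Lambda_i$ be the set of laws true throughout $W_i$. Each $f\in W$ satisfies some $\Lambda_i$. For a finite sequence $s$ of numbers, let $\gamma_s$ be the conjunction of the equations $F(\bar n)=\overline{s(n)}$ for $n<|s|$.

Suppose that $f\in W$ satisfies $\Lambda_i$. Then $f\in W_i$. Otherwise, as $W_i$ is closed in $W$, some initial segment $s$ of $f$ has no extension in $W_i$, and $\neg\gamma_s\in\Lambda_i$. Now let $\ell\in Laws(f)$. By continuity, $f$ has an initial segment $s$ all of whose extensions in $W_i$ satisfy $\ell$. So $\Lambda_i$ contains a law equivalent to $\gamma_s\to\ell$, and $\Lambda_i\cup graph(f)\models\ell$.

*(d) implies (a).* We may assume that each $\Lambda_i$ is nonempty and that $\Lambda_0$ is true in some world. Enumerate $\Lambda_i$ as $\ell_i^0,\ell_i^1,\dots$, and let $\mu_i^n$ be $\ell_i^0\wedge\dots\wedge\ell_i^n$. Following [13, Section 8.9], put
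$$B=T\cup\{\mu_0^{n_0}\vee\dots\vee\mu_i^{n_i}\mid i,n_0,\dots,n_i\in N\}.$$
Any world satisfying $\Lambda_0$ satisfies $B$, so $B$ is consistent.

Let $f\in W$, and let $e$ be an environment for $\mathcal N_f$. Let $j$ be least such that $f$ satisfies $\Lambda_j$. For $i<j$, let $c(i)$ be least such that $\ell_i^{c(i)}$ is false in $f$. Take $k$ so large that $e[k]$ contradicts each of these $j$ laws.

If a disjunction in $B$ is false in $f$, then each of its disjuncts $\mu_i^{n_i}$ has $i<j$ and $n_i\ge c(i)$. So it is inconsistent with $e[k]$. By Lemma (15), every revision function keeps all the true members of $B$. These include $T$ and, for every $n$,
$$\mu_0^{c(0)}\vee\dots\vee\mu_{j-1}^{c(j-1)}\vee\mu_j^n.$$
Hence $B\dotplus e[k]\models T\cup\Lambda_j$. Each member of $Laws(f)$ follows from $\Lambda_j$ and a finite part of $graph(f)$, which eventually appears in $e$. ∎

### 7.5. Proof of Corollaries (10) and (11)

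We claim that a set $W$ that satisfies (9)c and contains the eventually zero worlds is meagre. Otherwise one of its pieces is dense among the extensions of some finite sequence $s$. Being closed in $W$, this piece contains all eventually zero extensions of $s$. The law $\forall x\,(x<\overline{|s|}\vee F(x)=0)$ is true in $s000\cdots$, and false in the worlds $s0^n1000\cdots$ that converge to it. This contradicts continuity on the piece.

The claim and Theorem (9) yield (10)a. For (10)b, note that $f\mapsto Laws(f)$ is a Borel map. By Lusin's theorem, for each $i$ its restriction to some closed set of measure at least $1-2^{-i}$ is continuous. Take these sets as pieces, together with the singletons of the eventually zero worlds.

By the claim and Baire's theorem, the set of all worlds does not satisfy (9)c. So a tenacious $\Psi$ fails to master some $f$ over $T$. Thus there are $\ell\in Laws(f)$ and an environment $e$ for $\mathcal N_f$ such that $\Psi(e[k])\not\models T\cup\{\ell\}$ infinitely often. If $T\not\models\ell$, then $\Psi$ fails to solve $(T,\{\ell,\neg\ell\})$ on $e$. If $T\models\ell$, then infinitely many conjectures fail to entail $T$, and we use the law $F(0)=0$ in place of $\ell$. In either case the problem is solved by conjecturing the law until the data contradict it, and its negation thereafter. This proves (11)a.

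If (11)b failed, the set of all worlds would meet the hypothesis of Lemma (20), and so would satisfy (9)c. ∎

### 7.6. Proof of Theorem (12)

That (b) implies (c) is immediate.

*(c) implies (a).* The oracle $\emptyset'$ decides membership in $B$ and the consistency of finite sets. So $B\dotplus\tau$ is recursive in $\emptyset'$, uniformly in $\tau$, and the relation $B\dotplus\tau\models\ell$ is recursively enumerable in $\emptyset'$. The set of $\tau$ satisfiable in $\mathcal N_f$ is recursively enumerable in $f$. Apply Lemmas (4) and (20) with $W=\{f\}$. By (21), $Laws(f)$ is recursively enumerable in $f\oplus\emptyset'$. The set of false laws is recursively enumerable in $f$, by search for counterexamples. Hence $Laws(f)\le_T f\oplus\emptyset'$.

*(a) implies (b).* Let the oracle machine $M$ decide $Laws(f)$ from $f$ and $\emptyset'$. Let $H(x)$ be a formula $\exists y\,\eta(x,y)$, with $\eta$ pure and bounded, that defines $\emptyset'$ in the standard model. For a binary string $u$, let $\kappa_u$ be the conjunction of $H(\bar n)$ for $u(n)=1$ and $\neg H(\bar n)$ for $u(n)=0$. Recall $\gamma_s$ from Section 7.4.

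Let $B_1$ consist of the sentences $(\gamma_s\wedge\kappa_u)\to\ell$ such that $M$ declares $\ell$ true within $|s|$ steps, using only the finite oracles $s$ and $u$. Every member of $B_1$ is true in $f$. Let
$$B_2=\{E\wedge(H(\bar n)\to\exists y<v_0\,\eta(\bar n,y))\mid n\in N\}.$$
The set $B=PA(F)\cup B_1\cup B_2$ is recursive. It is consistent, since each finite subset holds in $\mathcal N_f$ when $v_0$ is given a large enough value.

Let $e$ be an environment for $\mathcal N_f$ and $h$, and put $m=h(v_0)$. Take $k$ so large that $e[k]$ contains $v_0=\bar m$. If the $n$th member of $B_2$ is false under $h$, then $n\in\emptyset'$ but no witness is less than $m$. Since $E$ proves both facts, that member is inconsistent with $e[k]$. By Lemma (15), every revision function keeps exactly the true members of $B$, including $PA(F)$ and $B_1$.

For $n\in\emptyset'$, the resulting theory entails $H(\bar n)$, because $E$ does. For $n\notin\emptyset'$, it contains the $n$th member of $B_2$, which together with $v_0=\bar m$ entails $\neg H(\bar n)$. So it entails $\kappa_u$ for every initial segment $u$ of the characteristic function of $\emptyset'$.

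Given $\ell\in Laws(f)$, choose initial segments $s$ of $f$ and $u$ of $\emptyset'$ long enough that $(\gamma_s\wedge\kappa_u)\to\ell$ belongs to $B_1$. Once the conjuncts of $\gamma_s$ have also appeared in $e$, every conjecture entails $\ell$. ∎

### 7.7. Proof of Theorem (13)

Suppose that the tenacious scientist $\Psi$ solves $\mathbf P$ efficiently. By Lemma (17), whenever $\sigma$ begins an environment for $\mathbf P$, $MOD(\Psi(\sigma))$ is a nonempty subclass of a cell. In particular, $\Psi(\sigma)$ is consistent and entails $T$.

Let $P_0$ be the cell conjectured on the empty sequence. Choose a structure $\mathcal S$ in another cell $P_1$, an environment $e$ for $\mathcal S$, and $k\ge SP(\Psi,e)$. Since $P_0$ and $P_1$ are disjoint, some formula of $\Psi(\emptyset)$ is missing from $\Psi(e[k])$. By tenacity, $e[k]$ is inconsistent with $\Psi(\emptyset)$. Lemma (7) now yields $\sigma'$, satisfiable in $\mathcal S$, such that $\Psi(\sigma')$ is inconsistent with $T$. But $\sigma'$ begins an environment for $\mathbf P$, contradicting the previous paragraph. ∎

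### 7.8. Proof of Theorem (14)

Two further lemmas are needed. The first adapts Lindström's construction of partially conservative sentences [10] to the finite base $E$. A similar fixed point is used in [18].

**(22) Lemma:** For $T$ as in Theorem (14), there is a sentence $t$ such that $t\models T$, and every universal formula consistent with $T$ is consistent with $t$.

*Proof:* We may assume $n\ge2$, and we count $\Pi_2$ sentences as $\Pi_n$. Let $A(x,s)$ represent in $E$ the relation "the sentence with code $x$ is enumerated into $T$ within $s$ steps." By the diagonal lemma, choose a sentence $\zeta$ such that $E$ proves
$$\zeta\leftrightarrow\exists y\,\big[Bad(y)\wedge\forall x\le y\ \forall s\le y\,(A(x,s)\to Tr_n(x))\big].$$
Here $Bad(y)$ is $\exists z\le y\,(Prf(y,z)\wedge\neg Tr_n(z))$, where $Prf(y,z)$ represents "$y$ codes a proof from $E\wedge\zeta$ of the $\Pi_2$ sentence with code $z$." The code of a proof is at least that of its conclusion. Let $t$ be $E\wedge\zeta$.

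For each number $m$, $t\models\neg Bad(\bar m)$. Indeed, if $m$ codes no proof of the indicated kind, then $E$ verifies this. If $m$ codes a proof of $\pi$, then $t$ entails $\pi$, and hence $Tr_n(\ulcorner\pi\urcorner)$. So in any model of $t$, a witness $y$ for $\zeta$ exceeds every numeral. By (5)c, the model satisfies every member of $T$.

Next, suppose that $t$ proves the $\Pi_2$ sentence $\pi$, by a proof with code $m$. Then $T\cup\{\neg\pi\}$ entails $Bad(\bar m)$. Also, $T$ entails $\forall x\le\bar m\,\forall s\le\bar m\,(A(x,s)\to Tr_n(x))$. So $T\cup\{\neg\pi\}$ entails $t$, and therefore $\pi$. It follows that $T\models\pi$. Finally, if a universal formula $\varphi$ is inconsistent with $t$, apply this to the universal closure of $\neg\varphi$, which is equivalent to a $\Pi_2$ sentence. ∎

The second lemma is a known property of solvable problems [12, 17]. We include a proof that covers both choices of observables.

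**(23) Lemma:** If $(T,\{\theta_0,\dots,\theta_r\})$ is solvable, then each $\theta_j$ is equivalent in $T$ to the existential closure of a universal formula $\alpha_j$.

*Proof:* Fix a solver, and let $G$ be the set of sequences on which it conjectures a nonempty subclass of $MOD(T\cup\{\theta_j\})$. Given $\mathcal S\models T\cup\{\theta_j\}$, take $\sigma$ and $a$ from Lemma (16). Let $\Gamma$ consist of $\bigwedge\sigma$ and the formulas $\forall\bar w\,\neg\bigwedge\tau$, for $\tau\supseteq\sigma$ outside $G$. Here $\bar w$ lists the variables free in $\tau$ but not in $\sigma$. Then $\mathcal S$ satisfies $\Gamma$ under $a$.

Any model of $T\cup\Gamma$ has an environment that begins with $\sigma$ and whose initial segments stay in $G$ from then on. So it satisfies $\theta_j$. By compactness, some finite conjunction from $\Gamma$ entails $\theta_j$ in $T$. Thus each model of $T\cup\{\theta_j\}$ satisfies the existential closure of a universal formula that entails $\theta_j$ in $T$. By compactness again, finitely many such formulas suffice. Let $\alpha_j$ be their disjunction. ∎

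*Definition of $B$.* Take $t$ from Lemma (22). Build a list $\psi_0,\psi_1,\dots$ of universal formulas with two properties.

- Every universal formula occurs in it.
- Every finite sequence of universal formulas occurs infinitely often as a consecutive block, each time with its free variables renamed injectively to variables not free in any earlier formula.

A structure and assignment *realize* the binary string of truth values of $\psi_0,\dots,\psi_{m-1}$, for each $m$. For a binary string $s$, let $\chi_s$ be the Boolean combination of the $\psi_i$ saying that the realized string of length $|s|$ is lexicographically at least $s$, where $0<1$. Since $\chi_s$ is equivalent to $\chi_{s0}$, any two of these formulas are comparable under entailment. (The idea of a lexicographic chain comes from [13, Section 8.10].) Put
$$B=T\cup\{t\wedge\chi_s\mid t\wedge\chi_s\text{ is consistent}\}.$$

Let $\sigma$ be consistent with $T$, and hence with $t$. The formulas $t\wedge\chi_s$ that are consistent with $\sigma$ form a nonempty chain. By compactness they have a common model with $\sigma$, and this model satisfies $T$. Taking $\sigma$ empty shows that $B$ is consistent. By Lemma (15), every revision function keeps all these formulas.

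Let $best(\sigma,m)$ be the greatest string of length $m$ realized in a model of $t$ and $\sigma$. Since $t\wedge\chi_{best(\sigma,m)}$ is kept, we have for every revision function:

**(24)** $B\dotplus\sigma$ entails $t$, and entails each $\psi_i$ such that $best(\sigma,m)$ has a $1$ in position $i$.

Now fix a solvable problem $(T,\{\theta_0,\dots,\theta_r\})$, and take $\alpha_0,\dots,\alpha_r$ from Lemma (23).

*Success.* Let $e$ be an environment for $\mathcal S$ and $h$, where $\mathcal S\models T\cup\{\theta_j\}$. Since $h$ is full, some $\psi_i$ obtained from $\alpha_j$ by substitution of variables is true under $h$. For large $k$, $e[k]$ contradicts each false formula among $\psi_0,\dots,\psi_i$. The conjunction of $e[k]$ with the true ones is equivalent to a universal formula and is consistent with $T$. So it is consistent with $t$. Hence $best(e[k],i+1)$ is the string realized by $\mathcal S$ and $h$. By (24), $B\dotplus e[k]$ entails $t\wedge\psi_i$, and therefore $T\cup\{\theta_j\}$.

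*Efficiency.* Let $\sigma$ be consistent with $T$. Choose a block $\psi_p,\dots,\psi_{p+r}$ that is a renamed copy of $\alpha_0,\dots,\alpha_r$, and whose free variables are free neither in $\sigma$ nor in any earlier $\psi_i$. Put $s=best(\sigma,p+r+1)$. Let $\mathcal S$ and $h$ satisfy $t$ and $\sigma$ and realize $s$. Only finitely many variables matter here, so we may take $h$ to be full.

The structure $\mathcal S$ satisfies one of $\theta_0,\dots,\theta_r$. So the variables of the block can be reassigned to make one of its formulas true, without affecting $\sigma$ or $\psi_0,\dots,\psi_{p-1}$. Since $s$ is greatest, it must have a $1$ in some position $p+j$ of the block. In particular, $\mathcal S\models\theta_j$.

Let $e$ be an environment for $\mathcal S$ and $h$ that begins with $\sigma$. For every $k\ge|\sigma|$, the string $s$ is still realized in a model of $t$ and $e[k]$, so $best(e[k],p+r+1)=s$. By (24), $B\dotplus e[k]\models T\cup\{\theta_j\}$. The success point on $e$ is therefore at most $|\sigma|$, and Lemma (17) completes the proof. ∎
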